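\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{An Elementary Proof That Decentralized H-Infinity\\
Model Matching Can Have a Non-Rational Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Megretski found a family of two-by-two H-Infinity model matching problems
with rational data whose optimal diagonal solution is unique, continuous,
and not rational. We prove his theorem for the whole family, including the
formula for the optimum, without using Nevanlinna--Pick or Nehari theory.
That theory is replaced by one explicit perturbation and the maximum principle.
\end{abstract}

\subsection*{Notation and terminology}
Let $\mathbb D$ be the open unit disc, $\mathbb T$ the unit circle, and $j$
the imaginary unit. Powers and square roots take their principal values.
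The bounded analytic functions on $\mathbb D$ form the set $\mathbf B$.
As in \cite{Megretski}, $\mathbf H^\infty$ consists of those $G\in\mathbf B$
which are {\sl real symmetric}, meaning $G(\bar w)=\overline{G(w)}$.
Its members that extend continuously to $\mathbb D\cup\mathbb T$ form
$\mathbf A$, and the rational members of $\mathbf A$ form $\mathbf{RA}$.
Each $S\in\mathbf A$ is a uniform limit of elements of $\mathbf{RA}$, namely
Taylor polynomials of $S(rw)$ with $r\uparrow1$.

A subscript $2\times2$ indicates matrices with entries in the given class,
and $\mathcal D$ is the set of diagonal matrix functions. The norm
$\|M\|_\infty$ is the supremum over $\mathbb D$ of the largest singular value
$\sigma_{\max}(M(w))$. We write
\[ I_2=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad
J_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
m_v(w)=\frac{w-v}{1-\bar vw}\quad(v\in\mathbb D),\]
so that $|m_v|<1$ on $\mathbb D$ and $|m_v|=1$ on $\mathbb T$. Finally,
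\[ \nu(s)=\max\{|1+s|,|1-s|\}\quad(s\in\mathbb C),\qquad
N(G)=\sup_{w\in\mathbb D}\nu(G(w))\quad(G\in\mathbf B).\]
The function $\nu$ is convex and 1-Lipschitz, and $\nu(s)^2\ge1+|s|^2$.

\section{Introduction}
H-Infinity model matching is the minimization of $\|L_0+L_1QL_2\|_\infty$
over stable transfer matrices $Q$, for given stable rational $L_0,L_1,L_2$.
Under the usual rank conditions on $\mathbb T$, some rational $Q$ is optimal
\cite{Francis}. In decentralized control, $Q$ must also obey a sparsity
pattern \cite{RotkowitzLall}. Answering a question of Lall, Megretski
\cite{Megretski} showed that a diagonal pattern can rule out rational
minimizers. His examples have
\begin{equation}\label{data}
L_0=I_2+aJ_2,\qquad L_1=bJ_2,\qquad L_2=I_2,\qquad a,b\in\mathbf{RA}.
\end{equation}

The only earlier proof we know is the one in \cite{Megretski}, which is
written out for one pair $(a,b)$ and sketched in general. It passes to a
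scalar problem with values in a lens, and transfers that problem to the disc
by conformal mapping, following Tannenbaum \cite{Tannenbaum}. It then quotes
from H-Infinity theory the theorem that an optimal scalar interpolant is
unique, rational, and of constant modulus on $\mathbb T$. That theorem,
usually obtained from Hankel operators, duality, or the Schur algorithm,
carries the main burden.

The proof below does without it. If a candidate has slack anywhere near
$\mathbb T$, we write down a better candidate (Lemma~\ref{lem:flat}).
Uniqueness, non-rationality, and the formula for the optimum each follow in a
few lines. The analytic tools are the maximum principle and Montel's theorem.
The conformal map plays no part in the optimization, and enters only in the
last step, to identify the optimum. For Megretski's explicit example we also
give a short independent proof, based on a quadratic equation and the Schwarz
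lemma.

From \cite{Megretski} we keep the averaging of the two entries of $Q$, the use
of a parallelogram identity, the compactness and approximation arguments, and
the Schwarz-type step in the example. Absence of slack at an optimum is a
familiar principle: see Helton and Howe \cite{HeltonHowe}. Close to
Lemma~\ref{lem:flat} are Warszawski's theorem that extremal discs in bounded
convex domains are almost proper \cite{Warszawski}, and the properness theorem
that Kosi\'nski and Zwonek obtain for Cartan domains by Schur reduction
\cite[Proposition~6]{KZ}. Rational multipliers positive on $\mathbb T$ are a
classical device in dual extremal problems \cite{MR,RWK}. Here such a
multiplier serves as the weight in a convex combination. None of these
results is assumed below.

\section{Main Results}
The optimum is expressed through the classical conformal map onto the lens
\[ \Omega_\gamma=\{s\in\mathbb C:~\nu(s)<\gamma\}\qquad(\gamma>1).\]

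\begin{lem}\label{lem:map}
Let $\gamma=1/\cos\alpha$, where $0<\alpha<\pi/2$, and put
\begin{equation}\label{F}
F_\gamma(w)=j\tan(\alpha)\,\frac{1-y(w)}{1+y(w)},\qquad
y(w)=\left(\frac{1+jw}{1-jw}\right)^{2\alpha/\pi}.
\end{equation}
Then $F_\gamma\in\mathbf A$, and $F_\gamma$ maps $\mathbb D$ bijectively onto
$\Omega_\gamma$.
\end{lem}

The next two theorems are Megretski's \cite[Theorems 1 and 2]{Megretski}.
The first is the explicit example.

\begin{thm}\label{thm:ex}
Let $a(w)=w/2$ and $b(w)=w^2$ in (\ref{data}). Then
\[ \min_{Q\in\mathbf H^\infty_{2\times2}\cap\mathcal D}\|L_0+L_1Q\|_\infty
=\inf_{Q\in\mathbf{RA}_{2\times2}\cap\mathcal D}\|L_0+L_1Q\|_\infty=\sqrt2.\]
The minimum is attained only at $Q=S_*I_2$, where
$w/2+w^2S_*(w)=F_{\sqrt2}(w)$. The function $S_*$ lies in $\mathbf A$ and is
not rational.
\end{thm}

The second covers the whole family.

\begin{thm}\label{thm:gen}
In (\ref{data}), suppose that $b$ has no zeros on $\mathbb T$ and that no
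$q\in\mathbf{RA}$ makes $a+bq$ constant. Then, for some $\gamma>1$,
\[ \min_{Q\in\mathbf H^\infty_{2\times2}\cap\mathcal D}\|L_0+L_1Q\|_\infty
=\inf_{Q\in\mathbf{RA}_{2\times2}\cap\mathcal D}\|L_0+L_1Q\|_\infty=\gamma.\]
The minimum is attained at exactly one $Q$, which has the form $S_*I_2$.
The function $S_*$ lies in $\mathbf A$, is not rational, and satisfies
\[ a+bS_*=F_\gamma\circ p \]
for a non-constant $p\in\mathbf{RA}$ with $|p|=1$ on $\mathbb T$.
\end{thm}

We derive Theorem~\ref{thm:gen} from the following lemma.

\begin{lem}\label{lem:flat}
Let $b$ be a real polynomial of degree $n\ge1$ with no zeros on $\mathbb T$.
If $G\in\mathbf B$ satisfies $N(G)\le N(G+bS)$ for all $S\in\mathbf B$, then
\[ \nu(G(w))\to N(G)\qquad\text{as}\quad|w|\to1.\]
\end{lem}

All four statements are proved in the Appendix.

\section{Appendix}
One computation serves both theorems. For $Q=\mathrm{diag}(S_1,S_2)$ and
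$G_i=a+bS_i$, put
\[ M=L_0+L_1Q=\begin{bmatrix}1&G_2\\G_1&1\end{bmatrix},\qquad
G=\frac{G_1+G_2}2,\qquad E=\frac{G_1-G_2}2.\]
Apply $M$ to the unit vectors $(1,\pm1)/\sqrt2$ and use the parallelogram law.
At each point of $\mathbb D$ this gives\footnote{The uniqueness argument in
\cite[Section 3.2, Step 5]{Megretski} uses the coordinate vectors, and has
$1+|w|^2$ for diagonal entries that equal $1+|F_{\sqrt2}(w)|^2$.
Using $(1,\pm1)/\sqrt2$ repairs that step.}
\begin{equation}\label{par}
\sigma_{\max}(M)^2\ \ge\ \max_\pm\frac{|1\pm G_1|^2+|1\pm G_2|^2}2
\ =\ \nu(G)^2+|E|^2.
\end{equation}
If $E=0$, these vectors are orthonormal eigenvectors of $M$ with eigenvalues
$1\pm G$. Hence
\begin{equation}\label{sym}
\|I_2+GJ_2\|_\infty=N(G).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:map}}
The function $y(w)$ is a Cayley transform followed by a power. It maps
$\mathbb D$ bijectively onto the sector $\{re^{j\theta}:r>0,\ |\theta|<\alpha\}$,
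and extends continuously to $\mathbb T$ with values in the Riemann sphere.
The M\"obius map $U(y)=j\tan(\alpha)(1-y)/(1+y)$ has its pole outside the
closed sector. For $y=re^{j\theta}$ with $|\theta|\le\pi$,
\[ |1\pm U(y)|^2=\gamma^2\,\frac{|y+e^{\pm2j\alpha}|^2}{|y+1|^2}
=\gamma^2\left(1-\frac{4r\sin\alpha\,\sin(\alpha\mp\theta)}{|y+1|^2}\right).\]
Both values are below $\gamma^2$ exactly when $y$ is in the sector, so $U$ maps
the sector onto $\Omega_\gamma$. For real $w$ we have $|y(w)|=1$, and $U$ is
real at such points. Thus $F_\gamma=U\circ y$ is real symmetric.

\subsection{Proof of Theorem~\ref{thm:ex}}
Neither lemma is needed here. We use the identity
\begin{equation}\label{id}
(2-|1+s|^2)(2-|1-s|^2)=|1-s^2|^2-4|s|^2\qquad(s\in\mathbb C).
\end{equation}

\paragraph{Step 1: the candidate.}
The equation
\begin{equation}\label{quad}
2F=w(1-F^2)
\end{equation}
can be written as $(1+wF)^2=1+w^2$. Its only solution analytic in $\mathbb D$
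is therefore
\[ F(w)=\frac{w}{1+\sqrt{1+w^2}}=\frac w2+w^2S_*(w),\qquad
S_*(w)=\frac{-w}{2\,(1+\sqrt{1+w^2})^2}.\]
Substituting (\ref{F}), with $y^2=(1+jw)/(1-jw)$, shows that $F_{\sqrt2}$
solves (\ref{quad}), so $F=F_{\sqrt2}$. The function $S_*$ lies in $\mathbf A$.
It is not rational, because $(1+wF)^2=1+w^2$ has simple zeros.

Take $s=F(w)$ with $|w|\le1$. The two factors on the left of (\ref{id}) have
sum $2-2|F|^2\ge0$ and product $(1-|w|^2)|1-F^2|^2\ge0$. Hence
$\nu(F)\le\sqrt2$, with equality on $\mathbb T$. By (\ref{sym}), $Q=S_*I_2$ has
cost $\sqrt2$. Polynomial approximations of $S_*$ give costs tending to $\sqrt2$.

\paragraph{Step 2: optimality and uniqueness.}
Suppose $\|M\|_\infty\le\sqrt2$. By (\ref{par}), $\nu(G)^2+|E|^2\le2$. So
$|G|\le1$, and $G=w/2+O(w^2)$ forces $|G|<1$ on $\mathbb D$. By (\ref{id}), the
analytic function $2G/(1-G^2)=w+O(w^2)$ has modulus at most 1. The Schwarz
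lemma says that it equals $w$. Thus $G$ solves (\ref{quad}), and $G=F$. Now
$|E|^2\le2-\nu(F)^2\to0$ as $|w|\to1$, so $E=0$ and $Q=S_*I_2$.

\subsection{Proof of Lemma~\ref{lem:flat}}
Put $\gamma=N(G)$ and suppose the conclusion fails. Since $G$ is bounded, there
is a sequence in $\mathbb D$, approaching $\mathbb T$, along which $G$ converges
to a number $s$ with $\delta=\gamma-\nu(s)>0$.

\paragraph{Step 1: a cheaper function that meets $G$ at $n$ points.}
For fixed $v$ we have $|m_v(w)|=|m_w(v)|\to1$ as $|w|\to1$. We can therefore
choose terms $v_1,\dots,v_n$ of the sequence, one after another, so that
\[ |G(v_i)-s|<\frac{\delta}{2n},\qquad |m_{v_k}(v_i)|>2^{-1/n}\quad(k\ne i).\]
These points are distinct, and the Lagrange interpolant
\[ K(w)=s+\sum_{i=1}^n(G(v_i)-s)\prod_{k\ne i}\frac{m_{v_k}(w)}{m_{v_k}(v_i)}\]
agrees with $G$ at each of them. Every product has modulus at most 2 on
$\mathbb D$. So $\sup_{\mathbb D}|K-s|<\delta$, and $N(K)<\gamma$.

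\paragraph{Step 2: moving $G$ towards $K$.}
For a constant $c>0$, let
\[ h(w)=c\,\frac{b(w)\,w^nb(1/w)}{\prod_{i=1}^n(w-v_i)(1-\bar v_iw)},\qquad
\tilde G=G+h\,(K-G).\]
On $\mathbb T$ we have $h(w)=c\,|b(w)|^2/\prod_i|w-v_i|^2$, so we may fix $c$
such that $0<h\le1$ there. The function $K-G$ vanishes at every $v_i$, and
$w^nb(1/w)$ is a polynomial. Hence $\tilde G=G+bS$ with $S\in\mathbf B$.

Let $w\to z\in\mathbb T$. Since $h$ is continuous at $z$ and $K-G$ is bounded,
$\tilde G(w)=(1-h(z))G(w)+h(z)K(w)+o(1)$. Convexity of $\nu$ gives
\[ \limsup_{w\to z}\nu(\tilde G(w))\le(1-h(z))\gamma+h(z)N(K)
\le\gamma-(\gamma-N(K))\min_{\mathbb T}h.\]
The last bound is less than $\gamma$ and does not depend on $z$. The maximum
principle, applied to $1+\tilde G$ and $1-\tilde G$, yields
$N(\tilde G)<\gamma$. This contradicts the hypothesis.

\subsection{Proof of Theorem~\ref{thm:gen}}
The denominator of $b$ is invertible in $\mathbf{RA}$. Absorbing it into $Q$,
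we may assume that $b$ is a real polynomial. It is not constant, since
otherwise $q=-a/b$ would violate the hypothesis. Put
\[ \mathbf X=\{a+bS:~S\in\mathbf B\},\qquad\gamma=\inf_{G\in\mathbf X}N(G).\]

\paragraph{Step 1: existence.}
Let $N(a+bS_k)\to\gamma$. Since $|b|$ is bounded away from zero near
$\mathbb T$, the $S_k$ are uniformly bounded there, and hence on $\mathbb D$.
By Montel's theorem, a subsequence converges locally uniformly to some
$S_*\in\mathbf B$. Then $G_*=a+bS_*$ satisfies $N(G_*)=\gamma$.

\paragraph{Step 2: uniqueness.}
Suppose $G_1,G_2\in\mathbf X$ make the middle term of (\ref{par}) at most
$\gamma^2$ throughout $\mathbb D$. Then their mean $G$ minimizes $N$ on
$\mathbf X$, and Lemma~\ref{lem:flat} gives
\[ |E(w)|^2\le\gamma^2-\nu(G(w))^2\to0\qquad\text{as}\quad|w|\to1.\]
By the maximum principle, $G_1=G_2$.

This applies to any two minimizers of $N$, so $G_*$ is the only one. Since
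$\overline{G_*(\bar w)}$ is also a minimizer, $G_*$ and $S_*$ are real
symmetric. By (\ref{par}), it applies as well whenever $\|M\|_\infty\le\gamma$,
and then gives $G_1=G_2=G_*$. Conversely, $S_*I_2$ has cost $\gamma$ by
(\ref{sym}). So $S_*I_2$ is the unique optimal $Q$.

If $G_*$ were constant, $S_*=(G_*-a)/b$ would be bounded and rational, hence in
$\mathbf{RA}$, contrary to the hypothesis. The maximum principle therefore
gives $|1\pm G_*|<\gamma$ on $\mathbb D$. Thus $\gamma>1$ and
$G_*(\mathbb D)\subset\Omega_\gamma$.

\paragraph{Step 3: non-rationality.}
Suppose $S_*$, and hence $G_*$, is rational. By Lemma~\ref{lem:flat},
$\nu(G_*)=\gamma$ on $\mathbb T$. So one of the two functions $f=1\pm G_*$ has
modulus $\gamma$ at infinitely many points of $\mathbb T$. The equality
$f(w)f(1/w)=\gamma^2$ holds at those points, and therefore identically.
Being rational and non-constant, $f$ takes the value $-\gamma$ at some point
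$w_0$ of the Riemann sphere, and then also at $1/w_0$. One of these two points
lies in $\mathbb D\cup\mathbb T$. There $\nu(G_*)\ge|2-f|=2+\gamma$,
a contradiction.

\paragraph{Step 4: the formula and the rational infimum.}
By Lemma~\ref{lem:map}, $p=F_\gamma^{-1}\circ G_*$ is a non-constant, real
symmetric, analytic map of $\mathbb D$ into itself. On each compact subset of
$\mathbb D$ the maximum of $\nu\circ F_\gamma$ is less than $\gamma$, so
Lemma~\ref{lem:flat} forces $|p(w)|\to1$ as $|w|\to1$.

We finish with Fatou's classical argument. The function $p$ has finitely many
zeros $u_1,\dots,u_d$, listed with multiplicity. The quotient
$p/(m_{u_1}\cdots m_{u_d})$ has no zeros, and its modulus tends to 1 at
$\mathbb T$. By the maximum principle for the quotient and its reciprocal, it
is a constant of modulus 1. Hence $p\in\mathbf{RA}$ and $|p|=1$ on $\mathbb T$.

It follows that $a+bS_*=F_\gamma\circ p\in\mathbf A$. As $b$ has no zeros on
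$\mathbb T$, also $S_*\in\mathbf A$. Approximating $S_*$ uniformly by real
polynomials shows that the infimum over
$\mathbf{RA}_{2\times2}\cap\mathcal D$ equals $\gamma$. This completes the proof.

\end{document}
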